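\documentclass[reprint, amsmath, amssymb, aps]{revtex4-1}

\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\IPC}{\mathrm{IPC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\Qeta}{\mathbf{Q}_{\eta}}
\newcommand{\Qxi}{\mathbf{Q}_{\xi}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\GG}{\mathbf{\Gamma}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\XX}{\boldsymbol{X}}

\begin{document}
\title{A Note on the Maximal Capacity of Noisy Reservoirs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Polloreno, Wang and Tezak \cite{PWT} bounded the Information Processing Capacity (IPC) of a noisy reservoir by the noise-to-signal ratios of its outputs. We strengthen this to sharp bounds that involve only the noise on the $n$ physical nodes and hold for all dynamics and for nonlinear readouts. For any family of products of nodes we bound the whole noise spectrum and find the exact maximal IPC at every number of repeated runs. For bounded signals in Gaussian noise we find the maximal IPC over all readouts, to within a constant factor as $n\to\infty$ and with the exact leading term as the noise vanishes.
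\end{abstract}

\maketitle

\section{Reservoir Computation}\label{sec:reservoirs}

A reservoir computer is a dynamical system whose state $\boldsymbol{s}(t)\in\mathbb{R}^n$ is updated from $\boldsymbol{s}(t-1)$, an input $\boldsymbol{U}(t)$ and, in a physical device, noise. We call the coordinates $s_k$ nodes. From them one forms square-integrable outputs $\XX=(X_1,\dots,X_m)^T$, and a target function $y$ of the input history is estimated by $\boldsymbol{w}^T\XX$. The outputs may be nonlinear in the nodes, so $m$ can far exceed $n$.

We fix a time and drop it from the notation. The symbol $\langle\,\cdot\,\rangle$ is the average over the noise, that is, the conditional expectation given the input history. The symbol $\E$ is the average over everything, which for a stationary ergodic system is the long-time average. The capacity for $y$ and the IPC \cite{Dambre} are
\begin{equation}
C[y]=1-\min_{\boldsymbol{w}}\frac{\E(y-\boldsymbol{w}^T\XX)^2}{\E y^2},
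\quad \IPC=\sum_\ell C[y_\ell],
\end{equation}
where $\{y_\ell\}$ is an orthonormal basis of the square-integrable functions of the input history, constants included.

Following \cite{PWT}, we split the second moment of the outputs into signal and noise,
\begin{equation}
\QQ\coloneqq\E\XX\XX^T=\Qeta+\Qxi,\quad
\Qeta\coloneqq\E\langle\XX\rangle\langle\XX\rangle^T .
\end{equation}
Let $\{e_j\}$ be an orthonormal basis of $V=\operatorname{span}\{X_i\}$. Then $C[y_\ell]=\sum_j(\E\, y_\ell\langle e_j\rangle)^2$, and Parseval's identity gives
\begin{equation}\label{eq:trace}
\IPC=\sum_j\E\langle e_j\rangle^2=\Tr(\QQ^+\Qeta)=\sum_{j=1}^m c_j .
\end{equation}
Here $\QQ^+$ is the pseudo-inverse and $c_j\in[0,1]$ are the eigenvalues of $\QQ^+\Qeta$. Apart from $m-\dim V$ zeros, they are the eigenvalues of the quadratic form $e\mapsto\E\langle e\rangle^2$ on $V$. Averaging the outputs over $N$ independent runs with the same input replaces $\Qxi$ by $\Qxi/N$, and the IPC becomes
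\begin{equation}\label{eq:shots}
\IPC_N=\sum_{j=1}^m h_N(c_j),\quad h_N(c)=\frac{Nc}{1+(N-1)c}.
\end{equation}

For $\Qeta>0$, the main result of \cite{PWT} is
\begin{equation}\label{eq:pwt}
\IPC\le\sum_{j=1}^m\frac{1}{1+\tilde\sigma_j^2},
\end{equation}
where $\tilde\sigma_j^2$ are the eigenvalues of $\Qeta^{-1/2}\Qxi\Qeta^{-1/2}$. Hu et al.\ \cite{Hu} obtained it independently as an identity, together with Eq.~\eqref{eq:shots}. Later work accounts for the missing capacity \cite{Innovation}, shows that any noise lowers the capacity of a memoryless system \cite{RM}, and recovers the noise-free capacity from data \cite{Kotoku}.

These results give the capacity of a reservoir once its $m\times m$ moment matrices are known. They leave open how large it can be at a given level of physical noise. For nonlinear outputs the $\tilde\sigma_j$ depend on the dynamics in a complicated way, and there may be exponentially many of them, as when all $2^n$ products of nodes are read out \cite{Hu,Restrictions,Ehlers}. We solve this maximization problem for products in Sec.~\ref{sec:products}, by a theorem that contains Eq.~\eqref{eq:pwt}, and treat arbitrary readouts in Sec.~\ref{sec:gaussian}.

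\section{Noisy Reservoir Computation with Product Readouts}\label{sec:products}

Fix noise levels $\sigma_1,\dots,\sigma_n\ge0$ and label each output $X_i$ by a set $S_i\subseteq\{1,\dots,n\}$, which lists the noise sources that affect it. Put
\begin{equation}
\theta(S)=\prod_{k\in S}\frac1{1+\sigma_k^2},\qquad
\KK_{ij}=\frac{1}{\theta(S_i\cap S_j)} .
\end{equation}
Our one assumption, which we call the noise floor condition, is
\begin{equation}\label{eq:floor}
\QQ\ge\KK\circ\Qeta ,
\end{equation}
where $\circ$ is the entrywise product and matrices are compared in the positive semidefinite order.

\begin{theorem}\label{thm:products}
Under the noise floor condition,
\begin{equation}\label{eq:major}
\sum_{j=1}^m h(c_j)\le\sum_{i=1}^m h\big(\theta(S_i)\big)
\end{equation}
for every concave nondecreasing $h:[0,1]\to\mathbb{R}$. In particular,
\begin{align}
\IPC&\le\sum_{i=1}^m\prod_{k\in S_i}\frac{1}{1+\sigma_k^2},\label{eq:main}\\
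\IPC_N&\le\sum_{i=1}^m\frac{N}{N-1+\prod_{k\in S_i}(1+\sigma_k^2)}\label{eq:mainN}
\end{align}
for every $N\ge1$. Equality holds if $\Qeta$ is diagonal and positive definite and $\QQ=\KK\circ\Qeta$. When the $S_i$ are distinct and all $\sigma_k>0$, this is the only case of equality in Eq.~\eqref{eq:main} or \eqref{eq:mainN}.

The noise floor condition holds for $X_i=\prod_{k\in S_i}s_k$ whenever the nodes are conditionally independent given some $\sigma$-field $\mathcal G$ that contains the input history, and
\begin{equation}\label{eq:node}
\operatorname{Var}(s_k\mid\mathcal G)\ge\sigma_k^2\,\E(s_k\mid\mathcal G)^2\quad\text{for all }k.
\end{equation}
\end{theorem}

The bound \eqref{eq:pwt} is the case $n=m$, $S_i=\{i\}$. Indeed, if $\Qeta>0$ then a linear change of outputs makes $\Qeta=\II$ and $\Qxi=\operatorname{diag}(\tilde\sigma_i^2)$, so that Eq.~\eqref{eq:floor} holds with $\sigma_i=\tilde\sigma_i$.

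In general the $n$ numbers $\sigma_k$ control up to $2^n$ outputs, and nothing need be known about $\Qeta$. For instance, Eq.~\eqref{eq:node} holds for every recurrent network
\begin{equation}\label{eq:esn}
s_k(t)=F_k\big(\boldsymbol{s}(t-1),\boldsymbol{U}(t)\big)+\nu_k(t),\quad |F_k|\le1,
\end{equation}
with fresh independent centered noises of variance $\sigma_k^2$ and any distribution. Here $\mathcal G$ is generated by the inputs and the earlier states. It also holds for bits $s_k=\pm1$ that are flipped independently with probabilities $\epsilon_k<1/2$, with $1+\sigma_k^2=(1-2\epsilon_k)^{-2}$.

In both models, and for every family of distinct products, the bounds are attained when the node values before the noise are independent fair signs determined by the input. Thus Eqs.~\eqref{eq:main} and \eqref{eq:mainN} are the exact maxima over reservoirs and input distributions.

The proof replaces the noise by erasures with the same first two moments. Comparison with erasures is a familiar idea in information theory. For the special case of all $2^n$ products of bits with $N=1$, Eq.~\eqref{eq:main} can also be deduced from the theory of less noisy channels \cite{PW,MP}, and the spectrum for uniform bits is well known \cite{Calmon}. Having the bound for every subfamily of outputs is what lets us control the spectrum, and hence all $N$.

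\subsection{Proof}

We begin with Eq.~\eqref{eq:main}. Let $g_i=\langle X_i\rangle$, and regard the span of the $g_i$ as a Euclidean space with inner product $g^Tg'=\E gg'$. The vectors $w_i=\sum_j(\QQ^+)_{ij}g_j$ have Gram matrix $\GG=\QQ^+\Qeta\QQ^+$. By Eq.~\eqref{eq:trace},
\begin{equation}
\sum_i w_i^Tg_i=\Tr(\QQ\GG)=\IPC .
\end{equation}

Let $\Omega$ be a random subset of $\{1,\dots,n\}$ that contains each $k$ independently with probability $1/(1+\sigma_k^2)$, so that $\Pr(S\subseteq\Omega)=\theta(S)$. Define
\begin{equation}
M_\Omega=\sum_{i:\,S_i\subseteq\Omega}\frac{g_iw_i^T}{\theta(S_i)} .
\end{equation}
Then $\E_\Omega\Tr M_\Omega=\IPC$. In the Frobenius norm,
\begin{align}
\E_\Omega\|M_\Omega\|^2
&=\sum_{i,j}\frac{\theta(S_i\cup S_j)}{\theta(S_i)\theta(S_j)}(\Qeta)_{ij}\GG_{ij}\nonumber\\
&=\Tr\big[(\KK\circ\Qeta)\GG\big].
\end{align}
Let $P_\Omega$ be the orthogonal projection onto $\operatorname{span}\{g_i:S_i\subseteq\Omega\}$, and let $r_\Omega$ be its rank. Since $P_\Omega M_\Omega=M_\Omega$,
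\begin{equation}
\|M_\Omega-P_\Omega\|^2=\|M_\Omega\|^2-2\Tr M_\Omega+r_\Omega .
\end{equation}
Averaging over $\Omega$ gives the identity
\begin{align}\label{eq:identity}
\IPC={}&\E_\Omega r_\Omega-\E_\Omega\|M_\Omega-P_\Omega\|^2\nonumber\\
&-\Tr\big[(\QQ-\KK\circ\Qeta)\GG\big].
\end{align}
The last trace is nonnegative by Eq.~\eqref{eq:floor}. Also $r_\Omega\le\#\{i:S_i\subseteq\Omega\}$, whose mean is $\sum_i\theta(S_i)$. This proves Eq.~\eqref{eq:main}.

To pass to the spectrum, write $t_i=\theta(S_i)$ and order the indices so that $t_1\le\dots\le t_m$ and $c_1\le\dots\le c_m$. Fix $r\le m$ and let $V_r=\operatorname{span}\{X_1,\dots,X_r\}$. The noise floor condition passes to principal submatrices, so these $r$ outputs have IPC at most $t_1+\dots+t_r$.

By Eq.~\eqref{eq:trace}, their IPC is the trace of the form $\E\langle e\rangle^2$ restricted to $V_r$. By Ky Fan's minimum principle, this trace is at least the sum of the $\dim V_r$ smallest eigenvalues of the form on $V$. We have $\dim V_r\ge r-(m-\dim V)$, and the list $(c_j)$ starts with $m-\dim V$ additional zeros. Therefore
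\begin{equation}
D_r\coloneqq\sum_{j\le r}(t_j-c_j)\ge0\qquad(1\le r\le m).
\end{equation}
Let $d_j$ be the left derivative of $h$ at $t_j>0$, so that $d_1\ge\dots\ge d_m\ge0$. Concavity and summation by parts give
\begin{align}\label{eq:abel}
\sum_j\big(h(t_j)-h(c_j)\big)&\ge\sum_jd_j(t_j-c_j)\nonumber\\
&=d_mD_m+\sum_{r<m}(d_r-d_{r+1})D_r ,
\end{align}
which is nonnegative. This is Eq.~\eqref{eq:major}, and $h=h_N$ gives Eq.~\eqref{eq:mainN}.

If $\Qeta$ is diagonal and positive definite and $\QQ=\KK\circ\Qeta$, then $c_j=t_j$ and equality holds. Conversely, let the $S_i$ be distinct and all $\sigma_k>0$, and suppose that Eq.~\eqref{eq:mainN} is an equality for some $N$. As $h_N'>0$, Eq.~\eqref{eq:abel} forces $D_m=0$, which is equality in Eq.~\eqref{eq:main}.

Every value of $\Omega$ now has positive probability. From Eq.~\eqref{eq:identity} we first get $r_{\{1,\dots,n\}}=m$, so $\Qeta>0$ and $\GG>0$. We then get $\QQ=\KK\circ\Qeta$, and $M_\Omega=P_\Omega$ for all $\Omega$. In particular each $M_{S_i}$ is symmetric, and induction on $|S_i|$ shows that each $g_iw_i^T$ is symmetric. Hence $w_i$ is a multiple of $g_i$. Since the $g_i$ are linearly independent, $\QQ^{-1}$ is diagonal. The entries of $\KK$ are positive, so $\Qeta$ is diagonal too.

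It remains to derive the noise floor condition from Eq.~\eqref{eq:node}. We allow the slightly more general outputs $X_i=Y_i\prod_{k\in S_i}s_k$, with $\mathcal G$-measurable $Y_i$. Let $z_k$ and $v_k$ be the conditional mean and variance of $s_k$. Tensor products preserve the order on positive semidefinite matrices, so
\begin{equation}
\bigotimes_k\begin{pmatrix}1&z_k\\ z_k&z_k^2+v_k\end{pmatrix}
\ge\bigotimes_k\begin{pmatrix}1&z_k\\ z_k&(1+\sigma_k^2)z_k^2\end{pmatrix}.
\end{equation}
Rows and columns here are indexed by subsets of $\{1,\dots,n\}$. Selecting those indexed by $S_1,\dots,S_m$ and scaling them by the $Y_i$ gives
\begin{equation}
\E(\XX\XX^T\mid\mathcal G)\ge\KK\circ\boldsymbol\zeta\boldsymbol\zeta^T,
\quad\boldsymbol\zeta=\E(\XX\mid\mathcal G).
\end{equation}
Jensen's inequality gives $\E\boldsymbol\zeta\boldsymbol\zeta^T\ge\Qeta$. The matrix $\KK$ is positive semidefinite, being the second moment matrix of the variables $\mathbf 1\{S_i\subseteq\Omega\}/\theta(S_i)$. By the Schur product theorem, $\QQ\ge\KK\circ\E\boldsymbol\zeta\boldsymbol\zeta^T\ge\KK\circ\Qeta$. \qed

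As an example, take any reservoir, classical or quantum, that reports $n$ bits, each flipped independently with probability $\epsilon\in(0,1/2)$. Put $\rho=1-2\epsilon$. Products span all functions of the bits, so the maximum over all reservoirs and all readouts is
\begin{equation}
\max\IPC_N=\sum_{j=0}^n\binom nj\frac{N}{N-1+\rho^{-2j}} .
\end{equation}
This is the largest possible resolvable expressive capacity \cite{Hu} of $n$ qubits with readout error $\epsilon$. For $N=\lceil\rho^{-n-x\sqrt n}\rceil$ with $x$ fixed, the central limit theorem shows that $2^{-n}\max\IPC_N$ tends to the standard normal distribution function at $x$.

For one run the maximum is $(1+\rho^2)^n$. A shift register of random bits with noisy readout attains it. The polynomial bound argued for in \cite{Restrictions} therefore cannot follow from local dynamics and readout noise alone.

The flips need not be independent. Suppose that there are $n$ independent error events, and that event $k$ has probability $\epsilon_k<1/2$ and flips a set $B_k$ of bits. Let $s_k=-1$ if it occurs and $s_k=1$ otherwise. The product of the bits in a set $T$ is its value before the errors times $\prod s_k$, taken over the $k$ with $|T\cap B_k|$ odd. This has the form treated above, so Theorem~\ref{thm:products} applies with these labels, and independent fair bits again attain the bounds.

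\section{Noisy Reservoir Computation with Arbitrary Readouts}\label{sec:gaussian}

For analog nodes, products are only a small part of the possible readouts. We now allow any finite number of square-integrable functions of
\begin{equation}
\boldsymbol{s}=\boldsymbol{z}+\boldsymbol{\nu},\qquad\boldsymbol{\nu}\sim\mathcal N(0,\Sig),
\end{equation}
where $\Sig>0$ has eigenvalues $\sigma_k^2$, and $\boldsymbol\nu$ is independent of the pair formed by $\boldsymbol z$ and the input history. The signal $\boldsymbol z$ may depend in any way on the inputs and on earlier noise. This covers both output noise and noise that is fed back as in Eq.~\eqref{eq:esn}.

For a nonempty compact set $A\subset\mathbb{R}^n$, let $\IPC^*(A,\Sig)$ be the supremum of the IPC over all input distributions, all reservoirs with $\boldsymbol z\in A$, and all readouts. The main case is the ball $\mathbb B=\{|\boldsymbol z|^2\le n\}$, to which any ellipsoid reduces by a change of coordinates.

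For $0<\mu\le1$ define
\begin{align}
\kappa(\mu)&=\sqrt{\frac{1+2\mu}{\mu(4-\mu)}},\\
P(\mu)&=-\frac{\kappa'(\mu)}{\kappa(\mu)}=\frac{(1-\mu)(2+\mu)}{\mu(4-\mu)(1+2\mu)} .
\end{align}
The function $P$ decreases strictly from $\infty$ to $0$. Hence there is a unique $\lambda>0$ with
\begin{equation}\label{eq:water}
\sum_{k=1}^n\sigma_k^2P(\mu_k)=n,\qquad\mu_k\coloneqq\min(1,\lambda\sigma_k^2).
\end{equation}

\begin{theorem}\label{thm:gaussian}
Let $\Lambda_*=e^{\lambda n}\prod_{k}\kappa(\mu_k)$. There is an absolute constant $c>0$ such that, for all $n$ and $\Sig$,
\begin{equation}\label{eq:ball}
c\max\big(\mu_{\min},n^{-1/2}\big)\,\Lambda_*\le\IPC^*(\mathbb B,\Sig)\le\Lambda_* ,
\end{equation}
where $\mu_{\min}=\min_k\mu_k$. Moreover, for every nonempty compact $A$,
\begin{equation}\label{eq:volume}
\lim_{\varepsilon\to0}\varepsilon^n\,\IPC^*(A,\varepsilon^2\Sig)=\frac{\Vol(A)}{\sqrt{\det(4\pi\Sig)}} .
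\end{equation}
\end{theorem}

If all $\sigma_k$ lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$, then Eq.~\eqref{eq:water} gives $P(\mu_{\max})\le\sigma_-^{-2}$ and $\mu_{\min}\ge\mu_{\max}\sigma_-^2/\sigma_+^2$. The two sides of Eq.~\eqref{eq:ball} then differ by a factor independent of $n$. For unrestricted $\Sig$ a gap of at most order $\sqrt n$ remains.

Maximizing over readouts turns the IPC into one plus the $\chi^2$-information between $\boldsymbol z$ and $\boldsymbol s$, by a standard identity \cite{Calmon}. Upper bounds on this information for bounded and subgaussian signals appear in \cite{Goldfeld}. To maximize it over the law of $\boldsymbol z$ we use Eq.~\eqref{eq:key} below. That inequality was suggested by the theorem of Leinster and Meckes \cite{LM} that maximum diversity does not depend on its order, and Eq.~\eqref{eq:volume} is analogous to the recovery of volume from maximum diversity \cite{LR}. The proof does not rely on those results.

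\subsection{Proof}

We first remove the readouts from the problem. Work in an eigenbasis of $\Sig$ and put $x_k=z_k/\sigma_k$ and $y_k=s_k/\sigma_k$. The noise now has the standard Gaussian density $\phi$, and $\mathbb B$ becomes the ellipsoid $\sum_k\sigma_k^2x_k^2\le n$. For a nonzero finite measure $p$ with compact support, set
\begin{equation}
q=p*\phi,\quad f=p*\phi^2,\quad w=\frac fq,\quad J(p)=\int w .
\end{equation}
Multiplying $p$ by a constant does not change $w$. Also
\begin{equation}\label{eq:decay}
w(y)\le\max_{x\in\operatorname{supp}p}\phi(y-x),
\end{equation}
so $J(p)$ is finite.

Let $p$ be the law of $x$, and let $e_j(y)$ be orthonormal outputs. Since the noise is independent of $x$ and the inputs, $\langle e_j\rangle=\langle\E(e_j\mid x)\rangle$. Furthermore $\E(e_j\mid x)$ is the inner product in $L^2(q)$ of $e_j$ with $\phi(\cdot-x)/q$. The inequalities of Jensen and Bessel, applied to Eq.~\eqref{eq:trace}, give
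\begin{equation}
\IPC\le\iint\frac{\phi(y-x)^2}{q(y)}\,dy\,p(dx)=J(p).
\end{equation}
Conversely, any law $p$ is realized by taking $x$ to be a suitable function of a uniformly distributed current input. Jensen's inequality is then an equality, and the IPC tends to $J(p)$ as the $e_j$ exhaust an orthonormal basis of $L^2(q)$. Hence $\IPC^*$ is the supremum of $J(p)$ over the $p$ with the allowed support.

Both upper bounds come from the following observation. Suppose that a kernel $H>0$ and a number $\Lambda$ satisfy
\begin{equation}\label{eq:cert}
\int H(y,y')\,\phi(y'-x)^2\,dy'\le\Lambda\,\phi(y-x)
\end{equation}
for all $y$ and all $x\in\operatorname{supp}p$. Put $Z(y,y')=\sqrt{H(y,y')H(y',y)}$. Then
\begin{equation}\label{eq:key}
\iint Z(y,y')\,w(y)w(y')\,dy\,dy'\le\Lambda J(p).
\end{equation}
To see this, multiply the inequality
\begin{equation}
\frac{Z(y,y')}{q(y)q(y')}\le\frac{H(y,y')}{2q(y)^2}+\frac{H(y',y)}{2q(y')^2}
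\end{equation}
by $f(y)f(y')$ and integrate. The two terms contribute equally, and Eq.~\eqref{eq:cert} gives $\int H(y,y')f(y')\,dy'\le\Lambda q(y)$. The total is thus at most $\Lambda\int f/q$.

\emph{Upper bound for the ball.} In one dimension, for $0<\mu\le1$, let $\beta=2/(1+2\mu)$ and $r=1-\mu/2$, and take
\begin{equation}
H_\mu(y,y')=\frac{e^{\beta yy'-(\beta-1)y'^2-(2+\beta)y^2/4}}{\sqrt{1-r^2}} .
\end{equation}
Completing the square in $y'$ gives
\begin{align}
\int H_\mu(y,y')\phi(y'-x)^2dy'
&=\frac{e^{(1/\beta-1/2)x^2}\,\phi(y-x)}{\sqrt{2\beta(1-r^2)}}\nonumber\\
&=\kappa(\mu)\,e^{\mu x^2}\phi(y-x).
\end{align}
Since $5\beta/4-1/2=\beta r$, the symmetrized kernel is
\begin{align}
Z_\mu(y,y')&=\frac{e^{\beta yy'-\beta r(y^2+y'^2)/2}}{\sqrt{1-r^2}}\nonumber\\
&=\sum_{j\ge0}\frac{r^j}{j!}\,\mathrm{He}_j(\tau y)\,\mathrm{He}_j(\tau y').
\end{align}
The second line is Mehler's formula for the Hermite polynomials, with $\tau^2=\beta(1-r^2)/r$. The term $j=0$ is $1$, so $Z_\mu-1$ is a positive semidefinite kernel.

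In $n$ dimensions take $H=\prod_kH_{\mu_k}(y_k,y_k')$. On the ellipsoid $\sum_k\mu_kx_k^2\le\lambda n$, so Eq.~\eqref{eq:cert} holds with $\Lambda=\Lambda_*$. The kernel $Z-1$ is again continuous and positive semidefinite. Restricting $w$ to large balls and using monotone convergence, we find that the left side of Eq.~\eqref{eq:key} is at least $J(p)^2$. Therefore $J(p)\le\Lambda_*$.

\emph{Lower bound for the ball.} Set $x_k=0$ whenever $\mu_k=1$. Such a coordinate contributes a factor $1=\kappa(1)$ to $J$ and nothing to the sum in Eq.~\eqref{eq:water}, and we omit it from here on. For the other coordinates put $P_k=P(\mu_k)$ and
\begin{equation}
v_k=\frac{1-\mu_k}{1+2\mu_k},\qquad\gamma_k(x)=e^{-(1-v_k)x^2/(2v_k)} .
\end{equation}
Dropping the index for a moment, $(\gamma*\phi)(y)=\sqrt v\,e^{-(1-v)y^2/2}$, and so
\begin{align}\label{eq:tilt}
\gamma(x)\int\frac{\phi(y-x)^2}{(\gamma*\phi)(y)}\,dy
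&=\frac{\gamma(x)\,e^{(1-v)x^2/(1+v)}}{\sqrt{2\pi v(1+v)}}\nonumber\\
&=\kappa(\mu)\,e^{\mu x^2}\,\frac{e^{-x^2/(2P)}}{\sqrt{2\pi P}} .
\end{align}
For the last step, $v(1+v)=P/\kappa^2$, and the coefficient of $x^2$ in the exponent is $-9\mu^2/[2(1-\mu)(2+\mu)]$ on both lines.

Let $T(x)=\sum_k\mu_kx_k^2$ and $R=\lambda n$. For an absolute constant $L$ chosen below, the shell $\mathcal S=\{R-L\le T\le R\}$ lies in the ellipsoid. Let $p$ have density $\prod_k\gamma_k(x_k)$ on $\mathcal S$ and zero elsewhere. Then
\begin{equation}
q(y)=\alpha(y)\prod_k(\gamma_k*\phi)(y_k),
\end{equation}
where $\alpha(y)$ is the probability of $\mathcal S$ for independent $x_k\sim\mathcal N(v_ky_k,v_k)$. Let $\alpha_0$ be its probability for independent $x_k\sim\mathcal N(0,P_k)$. By Eq.~\eqref{eq:tilt},
\begin{equation}\label{eq:ratio}
J(p)\ge e^{-L}\Lambda_*\,\frac{\alpha_0}{\sup_y\alpha(y)} .
\end{equation}

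Put $a_k=\mu_kP_k$ and $b_k=\mu_kv_k$, and let $|a|,|b|$ be the Euclidean norms of these vectors. From the definitions,
\begin{equation}\label{eq:ab}
a_k\le\tfrac12,\quad b_k\le\tfrac14,\quad
\frac{b_k}{a_k}=\frac{\mu_k(4-\mu_k)}{2+\mu_k}\ge\mu_k .
\end{equation}
We use two classical inequalities \cite{Petrov}, in which $C$ is an absolute constant. The first is the Berry--Esseen theorem. For independent centered $W_k$ with total variance $s^2$, the distribution function of $\sum_kW_k/s$ is within $C\sum_k\E|W_k|^3/s^3$ of the standard normal one. The second is Esseen's concentration inequality. A real random variable $W$ lies in any given unit interval with probability at most $C\int_{-1}^1|\E e^{itW}|\,dt$.

For $\alpha_0$, we have $T=\sum_ka_kG_k^2$ with independent standard Gaussians $G_k$. Its mean is $R$ by Eq.~\eqref{eq:water}, and its variance is $s^2=2|a|^2>0$. Since $a_k\le1/2$, the Berry--Esseen error is at most $C_1/s$ with $C_1$ absolute. Let $L_0=(1+2C_1)\sqrt{2\pi e}$ and $L=11L_0$. If $s\ge L_0$, then
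\begin{equation}
\alpha_0\ge\frac{L_0}{s\sqrt{2\pi e}}-\frac{2C_1}{s}=\frac1s .
\end{equation}
If $s<L_0$, we use $\E(T-R)^4\le15s^4$. H\"older's inequality gives
\begin{equation}
\E(R-T)_+=\tfrac12\E|T-R|\ge\frac{s}{2\sqrt{15}},
\end{equation}
so $\Pr(T\le R)\ge1/60$ by Cauchy--Schwarz. Chebyshev's inequality gives $\Pr(T<R-L)\le1/121$, and hence $\alpha_0\ge1/120$. In both cases $\alpha_0\ge c'/(1+|a|)$ with $c'>0$ absolute.

For $\alpha(y)$, we have $T=\sum_kb_k(G_k+\sqrt{v_k}\,y_k)^2$. For every $y$ and $|t|\le1$, the characteristic function of a noncentral $\chi^2$ variable gives
\begin{equation}
|\E e^{itT}|\le\prod_k(1+4b_k^2t^2)^{-1/4}\le e^{-|b|^2t^2/2}.
\end{equation}
Esseen's inequality now yields $\alpha(y)\le C_2/(1+|b|)$ with $C_2$ absolute. By Eq.~\eqref{eq:ab},
\begin{equation}
\frac{1+|b|}{1+|a|}\ge\max\Big(\mu_{\min},\frac{1}{1+\sqrt n/2}\Big).
\end{equation}
Inserting these estimates in Eq.~\eqref{eq:ratio} completes the proof of Eq.~\eqref{eq:ball}.

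\emph{Weak noise.} By a linear change of coordinates we may take $\Sig=\II$, so that $p$ ranges over measures on $A/\varepsilon$. Let $\psi_t$ be the density of $\mathcal N(0,t\II)$, and note that $\phi^2=\Lambda\psi_{1/2}$ with $\Lambda=(4\pi)^{-n/2}$. If $\Vol(A)>0$ and $p$ is Lebesgue measure on $A/\varepsilon$, then $q\le1$ and $J(p)\ge\int f=\Lambda\varepsilon^{-n}\Vol(A)$. This is the required lower bound.

For general $p$, the kernel $H(y,y')=\psi_{1/2}(y-y')$ satisfies Eq.~\eqref{eq:cert} with this $\Lambda$. With $\tilde w=w*\psi_{1/4}$, Eq.~\eqref{eq:key} reads
\begin{equation}
\int\tilde w^2\le\Lambda J(p),\quad\text{while}\quad\int\tilde w=J(p).
\end{equation}
Let $d(y)$ be the distance from $y$ to $A/\varepsilon$. Splitting the convolution at distance $d(y)/2$ from $y$ and using Eq.~\eqref{eq:decay} shows that $\tilde w(y)\le C(n)e^{-d(y)^2/8}$.

Fix $\delta>0$ and let $D=\{d\le\delta/\varepsilon\}$. The integral $\omega$ of $\tilde w$ outside $D$ is $O(\varepsilon^{-n}e^{-\delta^2/(16\varepsilon^2)})$, uniformly in $p$. Cauchy--Schwarz on $D$ gives $(J(p)-\omega)^2\le\Vol(D)\,\Lambda J(p)$, and hence
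\begin{equation}
J(p)\le\Lambda\Vol(D)+2\omega .
\end{equation}
Here $\varepsilon^n\Vol(D)$ is the volume of the closed $\delta$-neighborhood of $A$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves Eq.~\eqref{eq:volume}. \qed

As an example, let $\Sig=\II$. For orthonormal signals read out linearly, the case considered in \cite{PWT}, Eq.~\eqref{eq:pwt} gives $n/2$. For signals with $|z_k|\le1$ and all product readouts, Theorem~\ref{thm:products} gives the maximum $(3/2)^n$. For signals in $\mathbb B$ and arbitrary readouts, Eq.~\eqref{eq:water} becomes $2\mu^3-8\mu^2-5\mu+2=0$, whose root in $(0,1)$ is $\mu\approx0.282$. Thus
\begin{equation}
\IPC^*(\mathbb B,\II)=\Theta\big((e^\mu\kappa(\mu))^n\big),\quad e^\mu\kappa(\mu)\approx1.619 .
\end{equation}

Lastly, the constraint $|\boldsymbol z|^2\le n$ cannot be relaxed to $\E|\boldsymbol z|^2\le n$. Take $n=1$. Let $z$ be a function of the input that takes each of the values $\Delta,2\Delta,\dots,m\Delta$ with probability $1/(m^3\Delta^2)$ and is zero otherwise, so that $\E z^2\le1$. Read out the $m$ indicators of $|s-j\Delta|<\Delta/2$. The probability that the noise exceeds $\Delta/2$ in magnitude is $o(\Delta^{-2})$, so the IPC tends to $m$ as $\Delta\to\infty$, and $m$ is arbitrary.

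\end{document}
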